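\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dr}{D_{\mathrm r}}
\newcommand{\De}{D_{\mathrm e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Covert Capacity of AWGN Channels with Noisy\\ and Leaked Keys under Average Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over additive white Gaussian noise channels when the secret key is replaced by arbitrarily many samples of a finite i.i.d.\ source, observed differently by the transmitter, the receiver and the eavesdropper, with no public discussion. For every average error probability $\epsilon\in(0,1)$ and every Kullback-Leibler budget $\delta>0$, the covert capacity is an explicit function of $(\epsilon,\delta)$ times a factor that depends on neither. This factor is multi-letter in general, and we evaluate it in two main cases. If the eavesdropper sees the receiver's channel output, every source gives either the full perfect-key capacity or zero, and a single-letter test decides which. If the eavesdropper's signal-to-noise ratio is $r\geq1$ times the receiver's, and uniform key bits reach the receiver and the eavesdropper through binary symmetric channels with correlations $\rho$ and $\lambda$, the capacity has a closed form whenever $r\lambda^2<\rho^2$. For $\lambda=0$, at least a fraction $\rho^2$ of the perfect-key capacity survives at every $r$. The case of a perfect key closes the gap between the bounds of Bouette, Luzzi and Bloch.
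\end{abstract}

\section{Introduction}
\label{sec:introduction}
A covert transmitter must deliver a message while an eavesdropper remains unsure that anything was sent. Over $n$ uses of an additive white Gaussian noise (AWGN) channel, it can deliver on the order of $\sqrt n$ nats~\cite{bash}. The constant in this law, the covert capacity, is known for vanishing error probability~\cite{wang,bloch}. A fixed average error probability $\epsilon$ allows a larger constant, because some messages can be mapped to the all-zero word~\cite[Appendix A]{tahmasbi}. Bouette, Luzzi and Bloch~\cite{source} placed this constant between $\sqrt{\delta/(1-\epsilon)}$ and $\sqrt\delta/(1-\epsilon)$, where $\delta$ bounds the Kullback-Leibler (KL) divergence at the eavesdropper. In their model the eavesdropper sees exactly what the receiver sees, so a long secret key is the only advantage of the legitimate parties.

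The key is a strong assumption. It can be dropped when the receiver has the better channel~\cite{che,bloch}. Otherwise, results on throughput and key length, such as~\cite{bloch,tahmasbi,bounhar}, take it to be identical at both ends and entirely unknown to the eavesdropper. Keys drawn from physical measurements have neither property. The usual remedy is public discussion~\cite{ac}, but parties who wish to hide their presence cannot talk in public. How much can be sent covertly with the key as it is?

The closest earlier work we know is that of Lin, Janda and Jorswieck~\cite{lin}. They generate a key for covert communication from correlated sources, using a noiseless public channel of unlimited rate whose traffic is made to look innocent. Covert key generation in~\cite{tahmasbikey} also uses a public channel, and~\cite{zivarifard} extracts keys from channel states in a regime of positive rates. Imperfectly shared randomness has been studied for arbitrarily varying channels~\cite{ahlswedecai} and in communication complexity~\cite{canonne}.

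Our main contribution answers the question when the three parties observe a finite i.i.d.\ source, in unlimited quantity, and the AWGN channel is the only means of communication. We prove a capacity formula in which the dependence on $(\epsilon,\delta)$ is explicit, and the source enters through one number $\Gamma\in[0,1]$, given by a multi-letter expression. In the common-output model of~\cite{source} we compute $\Gamma$ for every source, and it is always $0$ or $1$. Against a stronger eavesdropper we compute it for binary symmetric keys, over a range of parameters that includes all signal-to-noise ratios (SNRs) when the key does not leak.

The converse uses all-zero codewords in a second role. We show that any code with positive throughput, once its unpromising transmissions are replaced by silence, contains a signal that the receiver distinguishes from noise strictly better than the eavesdropper does. The strict inequality comes from Ehrhard's inequality~\cite{ehrhard}, and it is what settles the common-output model.

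Section~\ref{sec:notation} fixes notation and Section~\ref{sec:setup} states the results. The converse and achievability proofs occupy Sections~\ref{sec:converse} and~\ref{sec:achievability}. Section~\ref{sec:evaluation} evaluates $\Gamma$, and the Appendix proves four lemmas.

\section{Notation}
\label{sec:notation}
Information is measured in nats, and $x^+=\max(x,0)$. The standard Gaussian measure on $\R^n$ is $\gamma_n$. The variable $G\sim\gamma_1$ has density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. We often use the variational inequality
\begin{equation}
\label{eq:dv}
D(P\|Q)\geq \E_P[\psi]-\ln\E_Q[e^{\psi}].
\end{equation}
If $\xi\in\R^d$ has a finite second moment, $T$ takes finitely many values, and $Z\sim\gamma_d$ is independent of $(\xi,T)$, then
\begin{equation}
\label{eq:basic}
D(P_{\xi+Z,T}\|\gamma_d\otimes P_T)=\tfrac12\E\norm{\xi}^2-I(\xi;\xi+Z|T).
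\end{equation}
Superscripts give the lengths of vectors and are dropped when they are clear.

\section{System Model and Main Results}
\label{sec:setup}
Fix a distribution $P_{ABS}$ on finite alphabets, with $P_A$ positive. The transmitter, the receiver and the eavesdropper observe $A^N$, $B^N$ and $S^N$ respectively, where the triples $(A_j,B_j,S_j)$ are i.i.d.\ with this law. The message $W$ is uniform on $\{1,\dots,M\}$ and independent of the source. The receiver and the eavesdropper obtain
\begin{equation}
\label{eq:channel}
Y^n=X^n+Z^n,\qquad V^n=\sqrt r\,X^n+\tilde Z^n.
\end{equation}
Each noise vector has law $\gamma_n$, and the noises are independent of the message, the source and the input. The number $r>0$ is the ratio of the two SNRs. The joint law of the two noises plays no role, so $r=1$ covers $V^n=Y^n$.

An $(n,M,\epsilon,\delta)$-code consists of an integer $N$, a possibly randomized encoder $(W,A^N)\mapsto X^n$, and a decoder $(Y^n,B^N)\mapsto\hat W$, such that
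\begin{equation}
\label{eq:constraints}
\Prob[\hat W\neq W]\leq\epsilon,\quad
D(P_{V^nS^N}\|\gamma_n\otimes P_{S^N})\leq\delta .
\end{equation}
The code is public, and $\epsilon\in(0,1)$ and $\delta>0$ are fixed. Let $M^*(n,\epsilon,\delta)$ be the supremum of $M$ over such codes. The covert capacity is
\begin{equation}
L_{\epsilon,\delta}=\liminf_{n\to\infty}\frac{\ln M^*(n,\epsilon,\delta)}{\sqrt n}.
\end{equation}

Two quantities describe it. For the first, let
\begin{equation}
\Delta_\epsilon(t)=D\big(\epsilon\,\mathcal N(0,1)+(1-\epsilon)\,\mathcal N(t,1)\,\big\|\,\mathcal N(0,1)\big).
\end{equation}
Equivalently, $\Delta_\epsilon(t)=\E F_\epsilon(e^{tG-t^2/2})$, where $F_\epsilon(u)=v\ln v$ with $v=\epsilon+(1-\epsilon)u$. This function is continuous in $(\epsilon,t)$. It increases strictly in $t\geq0$, since $F_\epsilon$ is strictly convex and $e^{tG-t^2/2}$ has the law of the exponential Brownian martingale at time $t^2$. Inequality \eqref{eq:dv} with linear $\psi$, and convexity of the divergence, give
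\begin{equation}
\label{eq:deltabounds}
(1-\epsilon)^2t^2/2<\Delta_\epsilon(t)<(1-\epsilon)t^2/2,\quad t>0 .
\end{equation}
We define $\tau=\tau(\epsilon,\delta)>0$ by
\begin{equation}
\Delta_\epsilon(\sqrt2\,\tau)=\delta .
\end{equation}

For the second, call a \emph{letter} any bounded random vector $\xi\in\R^d$ obtained from $A^\ell$ by a possibly randomized map, where $d$ and $\ell$ are arbitrary. With $Z\sim\gamma_d$ independent, set
\begin{align}
C(\xi)&=\tfrac12\E\norm{\xi}^2,\nonumber\\
\Dr(\xi)&=D(P_{\xi+Z,B^\ell}\|\gamma_d\otimes P_{B^\ell}),\\
\De(\xi)&=D(P_{\sqrt r\xi+Z,S^\ell}\|\gamma_d\otimes P_{S^\ell}).\nonumber
\end{align}
A letter is \emph{admissible} if $\Dr(\xi)>\De(\xi)$. In the manner of a capacity per unit cost~\cite{verdu}, let
\begin{equation}
\Gamma=\sup_{\xi\text{ admissible}}\frac{\Dr(\xi)}{C(\xi)},
\end{equation}
with $\Gamma=0$ if no letter is admissible. By \eqref{eq:basic}, $\Gamma\leq1$. It depends only on $r$ and $P_{ABS}$.

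\begin{proposition}
\label{prop:converse}
For every finite source and every $r>0$,
\begin{equation}
\limsup_{n\to\infty}\frac{\ln M^*(n,\epsilon,\delta)}{\sqrt n}\leq\frac{\Gamma\,\tau(\epsilon,\delta)}{r}.
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:achievability}
For every finite source and every $r>0$, each throughput below $\Gamma\tau/r$ is achieved with $N=O(\sqrt n)$. Hence
\begin{equation}
\label{eq:main}
L_{\epsilon,\delta}=\frac{\Gamma\,\tau(\epsilon,\delta)}{r}.
\end{equation}
\end{proposition}

We now evaluate $\Gamma$. For a distribution $Q$ on the alphabet of $A$ and for $T\in\{A,B,S\}$, let $Q_T$ be the law of $T$ under $Q\,P_{BS|A}$, and let $d_T(Q)=D(Q_T\|P_T)$. Define
\begin{equation}
\label{eq:kappa}
\kappa=\inf\{k\geq0:\ d_B-d_S\leq k\,(d_A-d_B)\text{ for all }Q\},
\end{equation}
with $\inf\emptyset=\infty$. Thus $\kappa>0$ exactly when $d_B(Q)>d_S(Q)$ for some $Q$. A related constant measures the key generated per nat of public discussion~\cite{liu}.

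\begin{proposition}
\label{prop:common}
For every finite source, if $r=1$ then
\begin{equation}
L_{\epsilon,\delta}=\begin{cases}\tau(\epsilon,\delta)&\text{if }\kappa>0,\\ 0&\text{if }\kappa=0.\end{cases}
\end{equation}
If $r<1$ then $\Gamma=1$. If $r>1$ and $\kappa<\infty$ then
\begin{equation}
\label{eq:upper}
\Gamma\leq\frac{r\kappa}{r\kappa+r-1}.
\end{equation}
If $\kappa>0$ then $\Gamma=1-(r-1)/\kappa+o(r-1)$ as $r\downarrow1$.
\end{proposition}

\begin{proposition}
\label{prop:binary}
Let $r\geq1$.

(a) Let $A$ be uniform on $\{\pm1\}$, and let $B$ and $S$ be its images through binary symmetric channels, with $\E[AB]=\rho$ and $\E[AS]=\lambda$ in $[0,1]$. If $r\lambda^2<\rho^2$ then
\begin{equation}
\label{eq:binary}
L_{\epsilon,\delta}=\frac{\rho^2-\lambda^2}{r(1-\lambda^2)-(1-\rho^2)}\;\tau(\epsilon,\delta).
\end{equation}
If $\lambda\geq\rho$ then $L_{\epsilon,\delta}=0$.

(b) Let $S$ be constant and let $A,B$ be any dependent pair. Let $\rho_{\mathrm m}$ be their maximal correlation and $s^*=\sup_{Q\neq P_A}d_B/d_A$ their strong data processing constant~\cite{ag,agkn}. Then
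\begin{equation}
\label{eq:sandwich}
\frac{\rho_{\mathrm m}^2}{r-1+\rho_{\mathrm m}^2}\leq\frac{L_{\epsilon,\delta}}{\tau(\epsilon,\delta)}\leq\frac{s^*}{r-1+s^*}.
\end{equation}
\end{proposition}

The bounds \eqref{eq:sandwich} coincide, for example, when $B$ equals $A$ with probability $p$ and is erased otherwise, since then $\rho_{\mathrm m}^2=s^*=p$.

A perfect key ($\rho=1$, $\lambda=0$) has $\Gamma=1$, so $\Gamma$ is the fraction of the perfect-key capacity that a source retains. In particular, the capacity studied in~\cite{source} equals $\tau(\epsilon,\delta)$; the end of Section~\ref{sec:achievability} checks that the two definitions agree. By \eqref{eq:deltabounds}, this value lies strictly between the two bounds given there.

Formula \eqref{eq:binary} cannot in general be reached by first agreeing on a key and then using it in a deterministic code. The receiver would then know the transmitted word, and this is costly.

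\begin{proposition}
\label{prop:reconcile}
Let $0<\kappa<\infty$ and $r\geq1+\kappa$. Consider codes meeting the divergence constraint, in which $(W,X^n)$ takes $e^{O(\sqrt n)}$ values and the receiver recovers this pair with vanishing error probability. Then $\ln M=o(\sqrt n)$.
\end{proposition}

Suppose, for instance, that the key bits disagree with probability $0.1$ and do not leak. The codes of Proposition~\ref{prop:reconcile} have zero throughput once $r\geq25/9$, about $4.4$~dB. By \eqref{eq:binary}, the best codes keep at least $64\%$ of the perfect-key capacity for every $r$.

We do not obtain a single-letter value of $\Gamma$ for all sources when $r>1$. For binary symmetric keys, the range not covered is $0<\lambda<\rho$ with $r\geq\rho^2/\lambda^2$.

\section{Proof of Proposition~\ref{prop:converse}}
\label{sec:converse}
Fix $L>0$ and consider codes, for infinitely many $n$, with $m=\ln M\geq L\sqrt n$. Limits are taken along these $n$. We must show that $L\leq\Gamma\tau/r$.

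Apply \eqref{eq:dv} with $\psi(v)=\norm v^2/(2\sqrt n)$, and use $\ln(1-x)\geq-x-x^2$ on $[0,1/2]$. For $n\geq4$ this gives
\begin{equation}
\label{eq:energy}
r\,\E\norm X^2\leq(2\delta+1)\sqrt n=O(m).
\end{equation}

\subsection{Two information densities}
Let $\mu_B=\gamma_n\otimes P_{B^N}$ and $\mu_S=\gamma_n\otimes P_{S^N}$. Given $W=w$, let $f_w$ be the density of $(Y,B)$ with respect to $\mu_B$, and $h_w$ that of $(V,S)$ with respect to $\mu_S$. Thus
\begin{equation}
\label{eq:density}
f_w(y,b)=\E\big[e^{\langle X,y\rangle-\norm X^2/2}\,\big|\,W=w,B=b\big],
\end{equation}
and similarly for $h_w$. The function $\ln f_w(\cdot,b)$ is smooth and convex, and lies between an affine function and $\norm y^2/2$. The same holds for $\ln h_w(\cdot,s)$. Put
\[
\imath=\ln f_W(Y,B),\quad \bar\imath=\E[\imath|W,A,X],\quad \jmath=\ln h_W(V,S).
\]
The decoding sets are disjoint, so for every $u$,
\begin{equation}
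\label{eq:reliable}
\Prob[\hat W=W,\ \imath\leq m-u]\leq e^{-u}.
\end{equation}
The density $H=M^{-1}\sum_wh_w$ of $(V,S)$ satisfies $\jmath-m\leq\ln H(V,S)$. Since $x\ln x\geq-1$, covertness gives
\begin{equation}
\label{eq:covert}
\E[\jmath]\leq m+\delta,\qquad \E(\jmath-m)^+\leq\delta+1 .
\end{equation}

The next two lemmas are proved in Appendices~\ref{app:variance} and~\ref{app:spread}. The first shows that $\imath$ is nearly determined by what the transmitter knows, however large $N$ is.

\begin{lemma}
\label{lem:variance}
$\E(\imath-\bar\imath)^2\leq K_0\,\E\norm X^2$, where $K_0$ depends only on the smallest positive value $p_0$ of $P_{A|B}$.
\end{lemma}

The second shows that $\jmath$ cannot accumulate just below $m$. It is related to the anti-concentration results of~\cite{eldanlee,gmrs}, and its proof starts from the rearrangement used in~\cite{gmrs}.

\begin{lemma}
\label{lem:spread}
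For $K>0$ and $\eta\in(0,1)$ there are $\eta'>0$ and $m_0$, independent of $n$, with the following property. If $\phi:\R^n\to\R$ is convex, $P=e^\phi\gamma_n$ is a probability measure, and $m\geq m_0$, then
\[
P[\phi>m-K\sqrt m]\geq\eta\ \Longrightarrow\ P[\phi>m+\sqrt m]\geq\eta'.
\]
\end{lemma}

Let $p(w,s)=\Prob[\jmath>m-K\sqrt m\,|\,W=w,S=s]$. Lemma~\ref{lem:spread} for $\phi=\ln h_w(\cdot,s)$, together with \eqref{eq:covert}, gives
\[
\eta'\sqrt m\;\Prob[p(W,S)\geq\eta]\leq\delta+1 .
\]
As $\eta$ is arbitrary, $\Prob[\jmath>m-K\sqrt m]\to0$. Using \eqref{eq:covert} again,
\begin{equation}
\label{eq:margin}
\E(\jmath-m+K\sqrt m)^+=o(\sqrt m)\quad\text{for every fixed }K .
\end{equation}

\subsection{Silencing a code produces an admissible letter}
Fix $\omega>0$ with $\omega\Gamma<2L$, and let $\mathcal G=\{\norm X^2\leq\omega\sqrt n\}$. We claim that
\begin{equation}
\label{eq:claim}
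\Prob[\hat W=W,\ \mathcal G]\to0 .
\end{equation}
Suppose instead that this probability is at least $2\eta>0$ along a subsequence. By \eqref{eq:reliable}, Lemma~\ref{lem:variance}, \eqref{eq:energy} and Chebyshev's inequality,
\[
\Prob[\hat W=W,\ \bar\imath<m-K\sqrt m]\leq e^{-K\sqrt m/2}+\frac{O(1)}{K^2}.
\]
Fix $K$ so that the right side is at most $\eta$ for large $n$. The event
\[
\mathcal E=\mathcal G\cap\{\bar\imath\geq m-K\sqrt m\}
\]
then has probability at least $\eta$, and it is determined by $(W,A,X)$.

Write $\E_w$ for expectation given $W=w$, and $\pi_w=\E_w\ind_{\mathcal E}$. At least a fraction $\eta/2$ of the messages have $\pi_w\geq\eta/2$. By \eqref{eq:margin} applied with $2K$, one of them, $w=w_n$, also satisfies
\begin{equation}
\label{eq:goodw}
\E_w(\jmath-m+2K\sqrt m)^+=o(\sqrt m).
\end{equation}
Let $\xi$ be $X\ind_{\mathcal E}$ given $W=w$. It is a letter with $d=n$ and $\ell=N$, and $C(\xi)\leq\pi_w\omega\sqrt n/2$.

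To bound $\Dr(\xi)$, use \eqref{eq:dv} with $\psi=\ln\frac{1+f_w}{2}$, whose exponential has mean $1$ under $\mu_B$. We have $\psi\geq\ln f_w-\ln2$, which we use on $\mathcal E$, and $\psi\geq-\ln2$, which we use off $\mathcal E$. Since $\E_w[\ind_{\mathcal E}\imath]=\E_w[\ind_{\mathcal E}\bar\imath]$,
\begin{equation}
\label{eq:Drlower}
\Dr(\xi)\geq\pi_w(m-K\sqrt m)-\ln2 .
\end{equation}

The density of $(\sqrt r\xi+Z,S)$ with respect to $\mu_S$ is a sum $h'+h''$ of contributions from $\mathcal E$ and from its complement, with $h'\leq h_w$ and $h''\leq1$. By convexity, $(x+y)\ln(x+y)\leq x\ln(2x)+y\ln(2y)$. With \eqref{eq:goodw}, this yields
\begin{align}
\De(\xi)&\leq\int h'\ln h_w\dd\mu_S+\ln2=\E_w[\ind_{\mathcal E}\,\jmath]+\ln2\nonumber\\
&\leq\pi_w(m-2K\sqrt m)+o(\sqrt m).
\end{align}
Therefore $\Dr(\xi)-\De(\xi)\geq\eta K\sqrt m/2-o(\sqrt m)$, and $\xi$ is admissible for large $n$. By \eqref{eq:Drlower},
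\[
\Gamma\geq\frac{\Dr(\xi)}{C(\xi)}\geq\frac{2m(1-o(1))}{\omega\sqrt n}\geq\frac{2L}{\omega}-o(1).
\]
This contradicts $\omega\Gamma<2L$ and proves \eqref{eq:claim}. In particular, $\limsup\Prob[\mathcal G]\leq\epsilon$.

\subsection{Energy detection}
Let $\chi=(\norm V^2-n)/\sqrt{2n}$ and $t=r\omega/\sqrt2$. Given $X$, the variable $\norm V^2$ is noncentral chi-squared, and it increases stochastically with $\norm X$. By the central limit theorem, $\chi$ tends in law to $G$ when $X=0$, and to $G+t$ when $\norm X^2=\omega\sqrt n$. So for bounded, continuous, nondecreasing $\psi$,
\[
\liminf\E\psi(\chi)\geq\epsilon\,\E\psi(G)+(1-\epsilon)\,\E\psi(G+t).
\]
By \eqref{eq:dv}, $\delta$ is at least the right side minus $\ln\E e^{\psi(G)}$. Choose
\[
\psi(x)=\min\big\{k,\ \ln\big(\epsilon+(1-\epsilon)e^{tx-t^2/2}\big)\big\}
\]
and let $k\to\infty$. We obtain $\Delta_\epsilon(t)\leq\delta$, that is, $\omega\leq2\tau/r$. This holds for every $\omega>0$ with $\omega\Gamma<2L$. Hence $\Gamma>0$ and $L\leq\Gamma\tau/r$, as required.

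\section{Proof of Proposition~\ref{prop:achievability}}
\label{sec:achievability}
We may assume $\Gamma>0$. Fix an admissible letter $\xi$ and rates $\De(\xi)<R<R'<\Dr(\xi)$. Fix $0<t<\sqrt2\tau$, and $\epsilon'\in(0,\epsilon)$ with $\Delta_{\epsilon'}(t)<\delta$. Set
\[
J=\Big\lfloor\frac{t\sqrt{2n}}{2rC(\xi)}\Big\rfloor,\qquad N=J\ell,\qquad M_1=\lceil e^{JR}\rceil .
\]
From $J$ disjoint blocks of the source, the transmitter forms independent copies $\xi_1,\dots,\xi_J$ of the letter. It concatenates them and pads with zeros to obtain $\Xi\in\R^n$. The variable $r\norm\Xi^2/\sqrt{2n}$ is uniformly bounded and tends to $t$ in probability.

The public codebook consists of orthogonal matrices $O_1,\dots,O_{M_1}$, drawn independently from the Haar measure. Message $w\leq M_1$ is sent as $X=O_w\Xi$. As in~\cite{tahmasbi,source}, we append messages that are sent as the all-zero word, choosing their number so that they form a fraction $\epsilon_n\to\epsilon'$ of all messages.

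Let $f$ be the density of $(\Xi+Z,B)$ with respect to $\mu_B$, and $h$ that of $(\sqrt r\,\Xi+Z,S)$ with respect to $\mu_S$. Each is a product of $J$ identical factors. For $w\leq M_1$ we have $f_w(y,b)=f(O_w^{\mathsf T}y,b)$ and $h_w(v,s)=h(O_w^{\mathsf T}v,s)$. Let $\bar f$ and $\bar h$ be their averages over $O_w$. Appendix~\ref{app:rotation} proves the following.

\begin{lemma}
\label{lem:rotation}
We have $\int\bar f^2\dd\mu_B=O(1)$ and
\[
\int F_{\epsilon_n}(\bar h)\dd\mu_S\to\Delta_{\epsilon'}(t).
\]
\end{lemma}

\emph{Reliability.} The decoder looks for a unique $w\leq M_1$ with $f_w(Y,B)>e^{JR'}$. Suppose $w\leq M_1$ is sent. Then $\ln f_w(Y,B)$ is a sum of $J$ i.i.d.\ terms with mean $\Dr(\xi)>R'$, so $w$ passes with probability tending to $1$. On average over the codebook, $(Y,B)$ has density $\bar f$ and is independent of the other matrices. Distinguish whether or not $\bar f(Y,B)>J$. By Markov's inequality, some other message passes with probability at most
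\[
\frac1J\int\bar f^2\dd\mu_B+JM_1e^{-JR'}\to0 .
\]

\emph{Covertness.} Let $H=M_1^{-1}\sum_{w\leq M_1}h_w$. We use the standard resolvability argument (see~\cite{hayashi}). All integrals are against $\mu_S$, and $0<\theta\leq1/2$. Then
\begin{align}
\E\int H\ln\frac H{\bar h}&\leq\E\int h_1\ln\Big(1+\frac{h_1}{M_1\bar h}\Big)\nonumber\\
&\leq\frac{1}{\theta M_1^{\theta}}\,\E\int h_1^{1+\theta}\bar h^{-\theta}\nonumber\\
&\leq\frac{1}{\theta M_1^{\theta}}\Big(\int h^{1+2\theta}\int\bar h^{1-2\theta}\Big)^{1/2}.
\label{eq:resolve}
\end{align}
The steps use Jensen's inequality over $O_2,\dots,O_{M_1}$, the bound $\ln(1+x)\leq x^\theta/\theta$, and the Cauchy-Schwarz inequality. The last integral is at most $1$. Since $\xi$ is bounded, $\int h^{1+2\theta}=e^{2\theta JD_\theta}$, where $D_\theta$ does not depend on $n$ and tends to $\De(\xi)<R$ as $\theta\to0$. For a small fixed $\theta$, \eqref{eq:resolve} therefore tends to $0$.

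The divergence of the whole code is $\int F_{\epsilon_n}(H)$. Because $\E H=\bar h$, its mean exceeds $\int F_{\epsilon_n}(\bar h)$ by the mean divergence between the densities $\epsilon_n+(1-\epsilon_n)H$ and $\epsilon_n+(1-\epsilon_n)\bar h$. By convexity, this excess is at most \eqref{eq:resolve}. By Lemma~\ref{lem:rotation}, the mean divergence of the code tends to $\Delta_{\epsilon'}(t)<\delta$.

By Markov's inequality, the random codebook meets the divergence constraint with probability bounded away from $0$. Its average error probability is at most $\epsilon$ with probability tending to $1$, since $\epsilon'<\epsilon$. For large $n$, some codebook does both, and
\[
\frac{\ln M_1}{\sqrt n}\to\frac{R}{C(\xi)}\cdot\frac{t}{\sqrt2\,r}.
\]
Letting $R\uparrow\Dr(\xi)$ and $t\uparrow\sqrt2\tau$, and optimizing over $\xi$, completes the proof.

\emph{The model of~\cite{source}.} There the encoder is deterministic and the key is uniform on an arbitrary finite set. Our encoder is deterministic whenever $\xi$ is a function of $A^\ell$, as is every letter constructed in Section~\ref{sec:evaluation}. In the converse, such a key corresponds to $N=1$ and $B=A$, with an alphabet that may depend on $n$. Then $p_0=1$, so $K_0$ is an absolute constant. Section~\ref{sec:converse} applies with $\Gamma$ replaced by its upper bound $1$. The capacity defined in~\cite{source} is thus $\tau(\epsilon,\delta)$.

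\section{Proofs of Propositions~\ref{prop:common}--\ref{prop:reconcile}}
\label{sec:evaluation}
The inequality in \eqref{eq:kappa} extends to blocks, as shown in Appendix~\ref{app:tensor}.

\begin{lemma}
\label{lem:tensor}
If $\kappa<\infty$ and $U-A^\ell-(B^\ell,S^\ell)$ is a Markov chain, then
\[
I(U;B^\ell)-I(U;S^\ell)\leq\kappa\,I(U;A^\ell|B^\ell).
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:common}}
A nonzero constant letter has $\Dr=C$ and $\De=rC$. Hence $\Gamma=1$ when $r<1$. From now on, let $r\geq1$.

\emph{Upper bound.} Assume $\kappa<\infty$. Take any letter and put $U=\xi+Z$. Mutual information is a concave function of the SNR~\cite{guo} and vanishes at SNR zero. So \eqref{eq:basic} gives
\[
\De/r\geq C-I(\xi;U|S^\ell)=D(P_U\|\gamma_d)+I(U;S^\ell).
\]
Also $\Dr=D(P_U\|\gamma_d)+I(U;B^\ell)$. Lemma~\ref{lem:tensor} and data processing yield
\begin{equation}
\label{eq:key}
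\Dr-\De/r\leq\kappa\,I(U;\xi|B^\ell)=\kappa\,(C-\Dr).
\end{equation}
If $\kappa=0$, no letter is admissible and $\Gamma=0$. Otherwise, substituting $\De<\Dr$ in \eqref{eq:key} gives \eqref{eq:upper}.

\emph{Lower bound.} Let $0<k<\kappa$. By continuity, some $Q$ with rational entries satisfies $d_B-d_S>k(d_A-d_B)$. For $\ell$ such that $Q$ is a type, let $U$ indicate that $A^\ell$ has type $Q$, and let $\pi=\Prob[U=1]$. For each $T\in\{A,B,S\}$,
\begin{equation}
\label{eq:type}
I(U;T^\ell)=\pi\big(\ell\,d_T(Q)+O(\ln\ell)\big).
\end{equation}
Indeed, the term for $U=0$ is at most $(1-\pi)\ln\frac1{1-\pi}\leq\pi$. Given $U=1$, each coordinate of $T^\ell$ has law $Q_T$, so
\[
D(P_{T^\ell|U=1}\|P_{T^\ell})=\ell\,d_T(Q)+D(P_{T^\ell|U=1}\|Q_T^{\otimes\ell}).
\]
The last term is $O(\ln\ell)$ by data processing, because the type class has $Q^{\otimes\ell}$-probability at least an inverse polynomial in $\ell$.

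Since $I(U;A^\ell)=H(U)$, \eqref{eq:type} gives, for a large fixed $\ell$,
\[
H(U|S^\ell)-H(U|B^\ell)>k\,H(U|B^\ell).
\]
Let $I_T=I(U;aU+G|T^\ell)$, which tends to $H(U|T^\ell)$ as $a\to\infty$. Fix $a$ with $I_S-I_B>kI_B$. For a constant $x$, the letter $\xi=(aU,x)\in\R^2$ has
\[
C=\tfrac12(a^2\pi+x^2),\quad \Dr=C-I_B,\quad \De\leq rC-I_S .
\]
It is admissible if $(r-1)C<I_S-I_B$. When $r=1$, letting $x\to\infty$ gives $\Gamma=1$. When $r>1$ is close enough to $1$, we may let $C$ increase to $(I_S-I_B)/(r-1)$, which gives $\Gamma\geq1-(r-1)/k$. As $k<\kappa$ is arbitrary, the expansion follows from this bound and \eqref{eq:upper}, or from $\Gamma\leq1$ if $\kappa=\infty$.

\subsection{Proof of Proposition~\ref{prop:binary}}
Let $\psi(A)$ have mean $0$ and variance $1$. Put
\[
\beta=\E\big[\E[\psi(A)|B]^2\big],\qquad\sigma=\E\big[\E[\psi(A)|S]^2\big],
\]
and assume $r\sigma<\beta$. We send the key sample uncoded on top of a constant, using the scalar letter $\xi=a(x+\psi(A))$.

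For a bounded variable $\zeta$ with mean $\mu$,
\[
D(P_{a\zeta+G}\|\gamma_1)=\tfrac12a^2\mu^2+D(P_{a(\zeta-\mu)+G}\|\gamma_1).
\]
The last term is at most the chi-squared divergence $\E e^{a^2(\zeta-\mu)(\zeta'-\mu)}-1=O(a^4)$, where $\zeta'$ is an independent copy of $\zeta$. Applying this given $B$ and given $S$, we find $C=\frac12a^2(x^2+1)$ and
\begin{align*}
\Dr&=\tfrac12a^2(x^2+\beta)+O(a^4),\\
\De&=\tfrac12ra^2(x^2+\sigma)+O(a^4).
\end{align*}
If $(r-1)x^2<\beta-r\sigma$, the letter is admissible for small $a$. Let $a\to0$, and then let $x^2$ increase to $(\beta-r\sigma)/(r-1)$, or to infinity if $r=1$. This gives
\begin{equation}
\label{eq:analog}
\Gamma\geq\frac{r(\beta-\sigma)}{r(1-\sigma)-(1-\beta)}.
\end{equation}

(a) If $Q$ has mean $u$, then
\[
d_A(Q)=\sum_{j\geq1}\frac{u^{2j}}{2j(2j-1)},
\]
and $d_B$, $d_S$ are given by the same series at $\rho u$, $\lambda u$. If $\lambda\geq\rho$, then $\kappa=0$ and $\Gamma=0$. If $\lambda<\rho<1$, convexity of $z\mapsto z^j$ gives
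\[
\frac{\rho^{2j}-\lambda^{2j}}{\rho^2-\lambda^2}\leq\frac{1-\rho^{2j}}{1-\rho^2},
\]
with equality for $j=1$. Summing over $j$, and considering $u\to0$, shows that $\kappa=(\rho^2-\lambda^2)/(1-\rho^2)$. With $\psi(A)=A$ we have $\beta=\rho^2$ and $\sigma=\lambda^2$, and the right sides of \eqref{eq:upper} and \eqref{eq:analog} coincide. If $\rho=1$ or $r=1$, \eqref{eq:analog} already gives $\Gamma=1$. Now \eqref{eq:binary} follows from \eqref{eq:main}.

(b) Here $\sigma=0$, the largest value of $\beta$ is $\rho_{\mathrm m}^2$~\cite{agkn}, and $\kappa=s^*/(1-s^*)$. Substitute these values in \eqref{eq:analog} and \eqref{eq:upper}, using $\Gamma\leq1$ if $s^*=1$ or $r=1$.

\subsection{Proof of Proposition~\ref{prop:reconcile}}
Let $m=\ln M$ and $c=\frac12\E\norm X^2$. The first inequality in \eqref{eq:energy} gives $c=O(\sqrt n)$. We have
\begin{align*}
m+H(X|W,B)&\leq c+o(\sqrt n),\\
rc-H(X|W,S)&\leq\E[\jmath]\leq m+\delta,\\
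H(X|W,S)&\leq(1+\kappa)H(X|W,B).
\end{align*}
The first line is Fano's inequality. The second follows from \eqref{eq:basic} and \eqref{eq:covert}. The third follows from Lemma~\ref{lem:tensor} with $U=X$, given each value of $W$. Eliminating the entropies gives $\kappa m\leq(1+\kappa-r)c+o(\sqrt n)$, which proves the claim.

\appendices

\section{Proof of Lemma~\ref{lem:variance}}
\label{app:variance}
Given $(W,A,X)$, the variables $Z,B_1,\dots,B_N$ are independent, and $\imath$ is a square-integrable function of them. The Efron-Stein inequality~\cite{blm} gives
\begin{equation}
\label{eq:es}
\E(\imath-\bar\imath)^2\leq\E\operatorname{Var}_Z(\imath)+\sum_{j=1}^N\E\operatorname{Var}_{B_j}(\imath),
\end{equation}
where each variance is over the indicated variable alone.

By \eqref{eq:density}, $\nabla_y\ln f_W(Y,B)=\E[X|W,Y,B]$. The Gaussian Poincar\'e inequality $\operatorname{Var}g(Z)\leq\E\norm{\nabla g(Z)}^2$ therefore bounds the first term by $\E\norm X^2$.

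For the other terms, let
\[
\imath_j=\ln\frac{\mathrm dP_{Y|W,A_j,B}}{\mathrm d\gamma_n}(Y).
\]
Given $A_j$, the sample $B_j$ is independent of $(W,Y)$ and the other samples. So $\imath_j$ does not depend on $B_j$, and $\E\operatorname{Var}_{B_j}(\imath)\leq\E(\imath_j-\imath)^2$. By Bayes' rule,
\[
e^{\imath_j-\imath}=\frac{P(A_j|W,Y,B)}{P_{A|B}(A_j|B_j)}\leq\frac1{p_0}.
\]
There is a constant $K_1=K_1(p_0)$ with
\[
x\ln^2x\leq K_1(x\ln x-x+1),\qquad0\leq x\leq1/p_0,
\]
because the ratio of the two functions extends continuously to $0$ and $1$. Apply this to the likelihood ratio above and integrate against its reference measure. We get $\E(\imath_j-\imath)^2\leq K_1I(A_j;Y|W,B)$.

The variables $A_1,\dots,A_N$ are independent given $(W,B)$. Hence
\begin{align*}
\sum_jI(A_j;Y|W,B)&\leq I(A;Y|W,B)\\
&\leq I(X;Y|W,B)\leq\tfrac12\E\norm X^2 .
\end{align*}
By \eqref{eq:es}, the lemma holds with $K_0=1+K_1/2$.

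\section{Proof of Lemma~\ref{lem:spread}}
\label{app:spread}
Let $u_1=m-K\sqrt m$, which is positive for large $m$, and let $u_2=m+\sqrt m$. If $P[\phi>u_2]\geq\eta/2$ there is nothing to prove. So assume $P[u_1<\phi\leq u_2]\geq\eta/2$.

Ehrhard's inequality implies that $u\mapsto\Phi^{-1}(\gamma_n[\phi\leq u])$ is concave for convex $\phi$. Equivalently, the law of $\phi$ under $\gamma_n$ is that of $\phi^*(G)$ for a convex nondecreasing $\phi^*:\R\to\R$; see~\cite{ehrhard} and~\cite[Lemma 3.1 and Section 4]{gmrs}. For each interval $\mathcal I$,
\[
P[\phi\in\mathcal I]=\int\ind\{\phi^*(z)\in\mathcal I\}\,e^{\phi^*(z)}\varphi(z)\dd z .
\]
Since $\E e^{\phi^*(G)}=1$, the function $\phi^*$ takes a nonpositive value. It also exceeds $u_1$ somewhere. By convexity there are unique $z_1<z_2$ with $\phi^*(z_i)=u_i$. Markov's inequality gives $\bar\Phi(z_1)\leq e^{-u_1}$, so $z_1\geq\sqrt{3m/2}$ for large $m$.

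Let $g$ be the affine function that agrees with $\phi^*$ at $z_1$ and $z_2$, and let $\alpha$ be its slope. Then $\phi^*\leq g$ on $[z_1,z_2]$ and $\phi^*\geq g$ elsewhere. Moreover, $e^{g(z)}\varphi(z)=\nu\varphi(z-\alpha)$ for some $\nu>0$. With $x=z_1-\alpha$, integration over the three intervals gives
\begin{align}
\nu\,\Phi(x)&\leq P[\phi\leq u_1]\leq1,\label{eq:left}\\
\nu\,\bar\Phi(x)&\geq P[u_1<\phi\leq u_2]\geq\eta/2,\label{eq:middle}\\
P[\phi>u_2]&\geq\nu\,\bar\Phi(x+z_2-z_1).\label{eq:right}
\end{align}
By \eqref{eq:middle}, $\nu\geq\eta/2$. By \eqref{eq:left} and \eqref{eq:middle}, $\bar\Phi(x)/\Phi(x)\geq\eta/2$, so $x\leq x_\eta$ for a number $x_\eta$ depending only on $\eta$.

For $m\geq m_0(K,\eta)$ we thus have $\alpha=z_1-x\geq\sqrt m$. Consequently $z_2-z_1=(u_2-u_1)/\alpha\leq K+1$. By \eqref{eq:right}, the lemma holds with $\eta'=\frac\eta2\bar\Phi(x_\eta+K+1)$.

\section{Proof of Lemma~\ref{lem:rotation}}
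\label{app:rotation}
For independent $X$ and $X'$, the densities of $X+Z$ and $X'+Z$ with respect to $\gamma_n$ have inner product $\E e^{\langle X,X'\rangle}$ in $L^2(\gamma_n)$. Let $\Theta$ be uniform on the unit sphere, and let $u_x$ be the density of $\sqrt x\,\Theta+Z$. The odd moments of $\Theta_1$ vanish, and its even moments are at most those of $\mathcal N(0,1/n)$. Hence
\[
\norm{u_x}_2^2=\E e^{x\Theta_1}\leq e^{x^2/(2n)}.
\]
We have $\bar f(\cdot,B)=\E[u_{\norm\Xi^2}|B]$ and $\norm\Xi^2=O(\sqrt n)$. The first claim follows by Jensen's inequality.

Let $p=t\sqrt{2/n}$, and let $q_n$ be the density of $\mathcal N(0,(1+p)I_n)$ with respect to $\gamma_n$. The inner product formula gives
\[
\norm{u_x-q_n}_2^2\leq e^{x^2/(2n)}-2e^{px/2}+(1-p^2)^{-n/2}.
\]
At $x=r\norm\Xi^2$ the right side is uniformly bounded, and it tends in probability to $e^{t^2}-2e^{t^2}+e^{t^2}=0$. Since $\bar h(\cdot,S)=\E[u_{r\norm\Xi^2}|S]$, it follows that $\bar h-q_n\to0$ in $L^2(\mu_S)$.

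By the central limit theorem,
\[
\ln q_n(v)=\frac{p\norm v^2}{2(1+p)}-\frac n2\ln(1+p)
\]
tends in law to $tG-t^2/2$ under $\gamma_n$. So under $\mu_S$, the density $\bar h$ tends in law to $e^{tG-t^2/2}$ and is bounded in $L^2$. As $|F_{\epsilon_n}(u)|\leq1+u^{3/2}$, the variables $F_{\epsilon_n}(\bar h)$ are uniformly integrable. Their means converge to $\Delta_{\epsilon'}(t)$.

\section{Proof of Lemma~\ref{lem:tensor}}
\label{app:tensor}
For $\ell=1$, average the inequality in \eqref{eq:kappa} over $Q=P_{A|U}$, and use $I(U;A)-I(U;B)=I(U;A|B)$.

For general $\ell$ we use the telescoping identity of Csisz\'ar and K\"orner~\cite{ck}. Let $U_j=(U,B^{j-1},S_{j+1}^\ell)$. Then $U_j-A_j-(B_j,S_j)$ is a Markov chain. Since the source is memoryless,
\begin{align*}
I(U;B^\ell)-I(U;S^\ell)&=\sum_j\big(I(U_j;B_j)-I(U_j;S_j)\big)\\
&\leq\kappa\sum_jI(U_j;A_j|B_j).
\end{align*}
On the other hand, the chain rule gives
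\[
I(U;A^\ell|B^\ell)=\sum_jI(U,B^{j-1},B_{j+1}^\ell,A_{j+1}^\ell;A_j|B_j).
\]
Given $(A_{j+1}^\ell,B_{j+1}^\ell)$, the vector $S_{j+1}^\ell$ is independent of $(U,A^j,B^j)$. It can therefore be added to the first argument of the $j$th term without changing its value. That term is then at least $I(U_j;A_j|B_j)$, which proves the lemma.

\end{document}
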